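# UNIFORMLY POWERFUL TESTS OF FIT FOR COMPOSITE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

The hypothesis under test is that the common distribution of $n$ independent observations belongs to an arbitrary set $H$. Given a partition and an integer $r$, the distance from $P$ to $H$ is taken to be the least total tolerance on the cell probabilities within which every $r$ cells can be matched by some member of $H$. For each fixed $r$, tests with uniformly exponentially small errors are shown to exist against all $P$ at distance at least $\delta$, provided the effective cardinality of the partition, computed from the upper envelope of $H$, is $O(n)$. When $H$ is a single measure this is Barron's theorem. For finite partitions, such tests exist for all $H$ and $\delta$ if and only if there are $O(n)$ cells and $r$ stays bounded wherever the number of cells is comparable to $n$. For order restrictions and Lipschitz conditions, the distance with $r=2$ is within a factor of two of the variation distance. In particular, at any fixed distance, monotonicity with respect to any partial order on $m$ points can be tested with $o(m)$ observations. The error exponent is shown to be positive but is not evaluated.

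*Key words and phrases.* Composite hypotheses, goodness of fit, exponential consistency, sparse multinomials, order restrictions.

**1. Introduction.** Independent observations $X_1,\dots,X_n$ are drawn from an unknown probability measure $P$, and we wish to decide whether $P$ belongs to a given set $H$. Both $H$ and the set of alternatives may change with $n$. A sequence of tests is *uniformly exponentially consistent* (UEC) if, for some $\rho>0$ and all large $n$, no measure in either set gives an error probability above $e^{-n\rho}$.

For a countable partition $\pi$, put
$$d_\pi(P,Q)=\sum_{A\in\pi}|P(A)-Q(A)|,\qquad d_\pi(P,H)=\inf_{Q\in H}d_\pi(P,Q).$$
Barron (1989) treated the simple hypothesis $H=\{P_0\}$. He proved that UEC tests against $\{P:d_{\pi_n}(P,P_0)\ge\delta\}$ exist for all $\delta>0$ exactly when, for each $\varepsilon>0$, some $O(n)$ cells carry all but $\varepsilon$ of the mass of $P_0$. The constant in $O(n)$ is arbitrary, so there may be far more cells than observations. The simple hypothesis is now understood in much greater detail [Paninski (2008), Huang and Meyn (2013), Diakonikolas, Gouleakis, Peebles and Price (2018)], and Zhang (2026) gives the order of the required sample size for every discrete $P_0$, distance and confidence level.

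Less is known about composite hypotheses when the cells are this numerous. General criteria for testability concern convex hulls of the laws of the whole sample [Kraft (1955), Larsson, Ruf and Ramdas (2026)], and do not indicate how many cells can be afforded. Concrete results rely on special structure:

- The class $H$ may be small enough that a member can first be estimated and then tested [Acharya, Daskalakis and Kamath (2015)].
- The distance may be a sum of functions of single cell probabilities [Valiant and Valiant (2011)].
- The hypothesis may be homogeneity or independence [Diakonikolas, Gouleakis, Kane, Peebles and Price (2021)].

An order restriction need have none of these features. Aliakbarpour, Gouleakis, Peebles, Rubinfeld and Yodpinyanee (2019) showed that testing monotonicity on a partial order with $m$ points can require order $m/\log m$ observations. They gave sublinear tests for special orders, as did Rubinfeld and Vasilyan (2020) for the Boolean cube. We know of no earlier $o(m)$ bound that holds for all partial orders, even with a fixed probability of error.

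Barron's theorem becomes false if $d_\pi(P,P_0)$ is simply replaced by $d_\pi(P,H)$ (see Section 5). We therefore compare $P$ with $H$ on $r$ cells at a time. Call nonnegative numbers $(y_A)_{A\in\pi}$ *admissible* if, for every set $S$ of at most $r$ cells, some $Q\in H$ satisfies
$$|P(A)-Q(A)|\le y_A\quad\text{for all }A\in S.$$
The measure $Q$ may depend on $S$. Define
$$d_{\pi,r}(P,H)=\inf\Big\{\sum_{A\in\pi}y_A:\ y\text{ is admissible}\Big\}.\tag{1.1}$$
For a simple hypothesis this equals $d_\pi(P,P_0)$, whatever the value of $r$.

Which composite hypotheses have UEC tests for this distance when the effective number of cells is $O(n)$? We prove in Section 4 that, for each fixed $r$, all of them do. No convexity, symmetry or entropy condition is placed on $H$, and one exponent serves for every $H$. Section 5 shows that neither the order $n$ nor the boundedness of $r$ can be relaxed.

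The difficulty begins at $r=2$. The hypothesis may impose order $n^2$ constraints, of which an alternative violates only order $n$. If cell probabilities could be read exactly, one could look for a violation among randomly chosen cells, as Fischer, Lehman, Newman, Raskhodnikova, Rubinfeld and Samorodnitsky (2002) do for monotone functions. Here no single violation is visible in the data. The number of violations in a given family of disjoint constraints can be estimated, but there are too many such families for a union bound. Our main step is to show that, under any prior on the alternatives, a useful family can be described with $o(n)$ bits.

Section 6 returns to the ordinary distance $d_\pi(P,H)$ and obtains UEC tests of arbitrary order restrictions and Lipschitz conditions on $O(n)$ cells. Section 7 allows nuisance parameters.

The main proof is by contradiction. It gives neither a numerical exponent nor an efficient way to compute the test, and we leave both problems open.

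**2. Preliminaries.** Partitions consist of nonempty measurable cells, and null hypotheses are nonempty. Tests may be randomized. Rounding a critical function at $1/2$ at most doubles its errors, so this does not affect the existence of UEC tests. We write $\hat P_n$ for the empirical measure and $P^nT$ for the mean of a statistic $T$ under $P^n$.

The distance (1.1) is nondecreasing in $r$ and never exceeds $d_\pi(P,H)$. The two agree once $r$ reaches the number of cells.

DEFINITION. Let $\bar H(A)=\sup_{Q\in H}Q(A)$. The *effective cardinality* $m(\pi,H,\varepsilon)$ is the least number of cells that must be removed from $\pi$ so that the sum of $\bar H(A)$ over the remaining cells is less than $\varepsilon$.

For $H=\{P_0\}$ this is Barron's definition. For any $H$ it is at most the number of cells.

Two standard facts are used. First, if changing one observation changes $T$ by at most $b$, then
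$$P^n\{|T-P^nT|\ge tn\}\le 2e^{-2nt^2/b^2}\tag{2.1}$$
for all $P$ and $t>0$ [McDiarmid (1989)]. Second, when the data $x$ take finitely many values, the minimum over tests of the sum of the two maximal error probabilities equals
$$\sup_{\bar P,\bar Q}\ \sum_x\min\{\bar P(x),\bar Q(x)\}.\tag{2.2}$$
Here $\bar P$ and $\bar Q$ range over finite mixtures of the laws of the data under the two hypotheses. This is the minimax theorem in the form given by Kraft (1955).

Random variables below are indexed by $n$, usually without notice, and $n$ may run through any infinite set of integers. A finitely valued random variable $Z$ is *short* if its Shannon entropy satisfies $\operatorname{Ent}(Z)=o(n)$. Suppose $Z=(Z_1,\dots,Z_m)$ has $m=O(n)$ nonnegative integer entries. Then
$$E\sum_iZ_i=O(n)\ \text{ and }\ E\,\#\{i:Z_i>0\}=o(n)\quad\text{imply that $Z$ is short.}\tag{2.3}$$
To see this, take $0<t<1$ and the distribution $q(0)=1-t$, $q(j)=t^2(1-t)^{j-1}$ for $j\ge1$. We have
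$$\operatorname{Ent}(Z)\le-\sum_iE\ln q(Z_i)\le o(n)\ln\frac1{t^2}+O(n)\ln\frac1{1-t},$$
and $t$ may be taken arbitrarily small.

**3. Composite hypotheses—the $o(n)$ case.** When cells are few, the measure $P$ can be estimated on the partition, and nothing needs to be assumed about $r$. The argument is classical [Hoeffding and Wolfowitz (1958)].

LEMMA 1. *Let $\pi$ have $m$ cells. For any $H$, the test that rejects when $d_\pi(\hat P_n,H)\ge\delta/2$ has error probabilities at most $2^me^{-n\delta^2/8}$ on $H$ and on $\{P:d_\pi(P,H)\ge\delta\}$.*

PROOF. Either error implies $d_\pi(\hat P_n,P)\ge\delta/2$. In that case $\hat P_n(B)-P(B)\ge\delta/4$ for one of the $2^m$ unions $B$ of cells. By Hoeffding's inequality, each of these events has probability at most $e^{-n\delta^2/8}$. □

REMARK 1. If $m$ is proportional to $n$, the bound is useless for small $\delta$. Theorem 2 shows that this is not a defect of the particular test.

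**4. Composite hypotheses—the $O(n)$ case.** Four lemmas precede the main theorem. The first supplies bounded, nearly unbiased estimators for functions of a few cell probabilities. Approximations of this kind underlie the linear estimators of Valiant and Valiant (2011).

LEMMA 2. *Let $f_1,\dots,f_k$ be continuous functions of compact support on $[0,\infty)$, and let $\tau>0$. There is a bounded function $g$, not depending on $n$, such that for all large $n$*
$$\Big|P^n g\big(n\hat P_n(A_1),\dots,n\hat P_n(A_k)\big)-\prod_{i=1}^kf_i(nP(A_i))\Big|\le\tau$$
*for every $P$ and all disjoint measurable sets $A_1,\dots,A_k$.*

PROOF. Suppose a finite signed measure on $[0,\infty)$ annihilates all the functions $\lambda^je^{-\lambda}$, $j\ge0$. Its Laplace transform is analytic in the right half plane and vanishes with all derivatives at $1$, so the measure is zero. By the Hahn–Banach and Riesz theorems, each $f_i$ is therefore a uniform limit of linear combinations of these functions.

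Multiplying such approximations gives a finitely supported $g$ whose mean under independent Poisson$(\lambda_i)$ counts is within $\tau/2$ of $\prod f_i(\lambda_i)$, uniformly in the $\lambda_i$.

Put $\lambda_i=nP(A_i)$ and $\Lambda=\sum\lambda_i$. The multinomial probability of fixed counts $j_1,\dots,j_k$, with sum $J$, is
$$\frac{n!}{(n-J)!\,n^J}\Big(1-\frac\Lambda n\Big)^{n-J}\prod_i\frac{\lambda_i^{j_i}}{j_i!}.$$
It converges to the Poisson probability uniformly for bounded $\Lambda$. For $n\ge2J$, both probabilities are at most $\Lambda^Je^{-\Lambda/2}$, so the convergence is uniform over all $P$. Since $g$ has finite support, the lemma follows. □

The next lemma is the combinatorial core of the paper. For each $n$, let $V$ be a set with $|V|=O(n)$, and let $U$ be a random subset of $V$ defined on a finite probability space. A *$k$-packing* is a random family $M$ of disjoint $k$-element subsets of $U$. It is *large* if $\liminf E|M|/n>0$. For a random variable $Z$ and each fixed $e\subset V$, put
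$$\nu_Z(e)=\Pr\{e\subset U\mid Z\}.$$
The members of a packing are selected with knowledge of $U$, so each might have been very unlikely to lie in $U$. The lemma says that a short description makes a positive fraction of them likely.

LEMMA 3. *Let $M$ be a large $k$-packing and let $Z$ be short. Along some subsequence there are a short $Z'$ that determines $Z$, and a constant $u>0$, such that $\{e\in M:\nu_{Z'}(e)\ge u\}$ is large.*

PROOF. We use induction on $k$. For a given $k$, we prove the conclusion under the following additional assumption, by downward induction on $s=k,k-1,\dots,1$.

$(\mathrm A_s)$ For some constant $C$, the variable $Z$ determines a family $\mathcal K$ of at most $Cn$ sets of size $s$, and each $e\in M$ contains a member $\kappa(e)$ of $\mathcal K$.

Assumption $(\mathrm A_1)$ always holds, with $\mathcal K$ the family of singletons. Note that distinct members of $M$ have distinct sets $\kappa(e)$. If $Z'$ determines $Z$, then conditioning on $Z'$ gives, for any $v>0$,
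$$E\,\#\{\kappa\in\mathcal K:\kappa\subset U,\ \nu_{Z'}(\kappa)<v\}\le vCn.\tag{4.1}$$
With $Z'=Z$ and $v$ small, this settles the case $s=k$, and hence also the case $k=1$. Now let $s<k$.

*Step 1: a description that cannot be cheaply improved.* For a random variable $W$ on the same space, set
$$\Phi(W)=\frac1nE\sum_{\kappa\in\mathcal K}\nu_{(Z,W)}(\kappa)^2,\qquad \phi_{n,j}=\max\{\Phi(W):\operatorname{Ent}(W)\le n/j\}.$$
These numbers lie in $[0,C]$. Pass to a subsequence on which $\phi_{n,j}\to\phi_j$ for every positive integer $j$. The limits $\phi_j$ decrease to some $\phi_\infty$. Choose $j_n\to\infty$ so slowly that $\phi_{n,j_n}\to\phi_\infty$. Let $W_0$ attain $\phi_{n,j_n}$, and put $Z_1=(Z,W_0)$. Then $Z_1$ is short.

Let $Z_2$ be any short variable that determines $Z_1$, and fix $j$. If $\operatorname{Ent}(W)\le n/(2j)$, then $\operatorname{Ent}(Z_2,W)\le n/j$ for large $n$. Also $\Phi(Z_2)\ge\Phi(W_0)$. By the orthogonality of martingale increments,
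$$\frac1nE\sum_{\kappa\in\mathcal K}\big(\nu_{(Z_2,W)}(\kappa)-\nu_{Z_2}(\kappa)\big)^2=\Phi(Z_2,W)-\Phi(Z_2)\le\phi_j-\phi_\infty+o(1),\tag{4.2}$$
uniformly over such $W$.

*Step 2: reduction to negatively correlated pieces.* Apply the induction hypothesis on $k$ to $Z_1$ and the $(k-s)$-packing $\{e\setminus\kappa(e):e\in M\}$. On a further subsequence we obtain a short $Z_2$ determining $Z_1$, and constants $u,a>0$, such that, with $\nu=\nu_{Z_2}$,
$$E\,\#\{e\in M:\nu(e\setminus\kappa(e))\ge u\}\ge4an.$$
Keep only these members of $M$. Put $v=a/C$ and discard those with $\nu(\kappa(e))<v$. By (4.1), the remaining packing $M'$ has $E|M'|\ge3an$.

Let $\zeta=uv/2$. Say that a set $\sigma$ of size $k-s$ is *opposed* to $\kappa$ if it is disjoint from $\kappa$ and
$$\nu(\kappa\cup\sigma)\le\nu(\kappa)\nu(\sigma)-\zeta.$$
If $e\in M'$ and $e\setminus\kappa(e)$ is not opposed to $\kappa(e)$, then $\nu(e)>\zeta$. If such $e$ form a large packing along some subsequence, the proof is finished. We may thus assume that their expected number is $o(n)$, and we discard them.

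*Step 3: few sets have many disjoint opponents.* Choose $j$ with $\phi_j-\phi_\infty<a\zeta^2/4$. Choose a constant $0<\theta<1$ with $\theta|V|\le n/(4j)$, and an integer $D\ge4\theta^{-k}\zeta^{-2}$. Call $\kappa\in\mathcal K$ *crowded* if $D$ disjoint sets are opposed to it. This property is determined by $Z_2$.

Let $R$ contain each point of $V$ with probability $\theta$, independently of the other points and of everything else. Put
$$\nu'(\kappa)=\Pr\{\kappa\subset U\mid Z_2,R,U\cap R\},\qquad \Delta_\kappa=\nu'(\kappa)-\nu(\kappa).$$
For each fixed value of $R$, the variable $W=U\cap R$ has entropy at most $|R|$. By Chebyshev's inequality, $|R|\le n/(2j)$ with probability tending to one. Averaging (4.2) over $R$ therefore gives, for large $n$,
$$E\sum_{\kappa\in\mathcal K}\Delta_\kappa^2\le a\zeta^2n/4.\tag{4.3}$$

Now fix the value of $Z_2$, and write $E'$ for the conditional expectation. Let $\kappa$ be crowded, with disjoint opposed sets $\sigma_1,\dots,\sigma_D$. Define
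$$L=\frac1D\sum_{i=1}^D1_{\{\sigma_i\subset U\}},\qquad \hat L=\frac1{D\theta^{k-s}}\sum_{i=1}^D1_{\{\sigma_i\subset U\cap R\}}.$$
Given $U$, the terms of $\hat L$ are independent and $\hat L$ has mean $L$. Hence $E'(L-\hat L)^2\le\theta^{-k}/D\le\zeta^2/4$. The variable $1_{\{\kappa\subset U\}}-\nu'(\kappa)$ is orthogonal to $\hat L$, and $0\le L\le1$. It follows that
$$\begin{aligned}\zeta&\le\big|E'\big[(1_{\{\kappa\subset U\}}-\nu(\kappa))L\big]\big|\\&\le|E'[\Delta_\kappa L]|+\big|E'\big[(1_{\{\kappa\subset U\}}-\nu'(\kappa))(L-\hat L)\big]\big|\\&\le(E'\Delta_\kappa^2)^{1/2}+\zeta/2.\end{aligned}$$
So $E'\Delta_\kappa^2\ge\zeta^2/4$ for each crowded $\kappa$. By (4.3), the expected number of crowded sets is at most $an$. Discard from $M'$ every $e$ for which $\kappa(e)$ is crowded. What remains is a large packing $M''$.

*Step 4: passage from $s$ to $s+1$.* For each $\kappa\in\mathcal K$ that is not crowded, choose, as a function of $Z_2$, a maximal disjoint family of sets opposed to $\kappa$. Its union $B_\kappa$ has fewer than $kD$ points, is disjoint from $\kappa$, and meets every set opposed to $\kappa$. Each $e\in M''$ therefore contains a member of
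$$\mathcal K'=\{\kappa\cup\{w\}:\kappa\in\mathcal K\text{ is not crowded},\ w\in B_\kappa\}.$$
This family is determined by $Z_2$ and has at most $kDCn$ members. Thus $M''$ and $Z_2$ satisfy $(\mathrm A_{s+1})$, and the downward induction applies. □

REMARK 2. Several known devices are combined in this proof. Revealing a few random coordinates to remove correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Step 1 is a limiting form of the energy increment behind the strong regularity lemma [Alon, Fischer, Krivelevich and Szegedy (2000)]. Step 4 is the sunflower argument of Erdős and Rado (1960), a relative of which was used for sample-based testing by Fischer, Lachish and Vasudev (2015). The use of short descriptions to thin out a family of constraints is suggested by the container method [Balogh, Morris and Samotij (2015), Saxton and Thomason (2015)].

We return to testing. Fix $c>0$. For each $n$, let $\pi$ be a countable partition in which at most $cn$ cells are designated *principal*, and let $A_0$ be the union of the others. The *coarse data* record, for each observation, the principal cell in which it falls, or the fact that it falls in $A_0$.

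A family $(T_z)$ of functions of the coarse data is *stable* if changing one observation changes $T_z$ by at most a constant that is independent of $z$ and $n$. Let $P$ and $Q$ be random probability measures on a common finite probability space. They are *indistinguishable* if
$$E\,|P^nT_Z-Q^nT_Z|=o(n)\tag{4.4}$$
along every subsequence, for every short $Z$ on that space and every stable family. Here $P^nT_Z$ means $P^nT_z$ evaluated at $z=Z$.

LEMMA 4. *Let $H$ and $K$ be sets of probability measures depending on $n$, and let $0<\rho_n\to0$. Suppose that no test of $\{Q':d_\pi(Q',H)<\rho_n\}$ against $K$ has all its error probabilities at most $e^{-n\rho_n}$. Then there is an indistinguishable pair with $P\in K$ and $Q\in H$.*

PROOF. Apply (2.2) to the coarse data. There are finitely supported priors on the two hypotheses whose mixtures satisfy
$$\omega=\sum_x\min\{\bar P(x),\bar Q(x)\}\ge e^{-n\rho_n}.$$
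Draw $Y$ from the distribution $\min\{\bar P,\bar Q\}/\omega$. Given $Y$, draw $P$ and $Q'$ independently from the two posterior distributions. Choose $Q\in H$, as a function of $Q'$, with $d_\pi(Q,Q')<\rho_n$.

The joint law of $(P,Y)$ is at most $1/\omega$ times the law obtained by drawing $P$ from its prior and then sampling from $P^n$. So for a stable family with constant $b$, inequality (2.1) gives
$$\Pr\{|T_z(Y)-P^nT_z|\ge tn\}\le2\exp\{n\rho_n-2nt^2/b^2\}$$
for every fixed $z$ and $t>0$.

At most $e^{nt^2/b^2}$ values of $Z$ have probability at least $e^{-nt^2/b^2}$. By Markov's inequality, the other values have total probability at most $b^2\operatorname{Ent}(Z)/(nt^2)$, which tends to zero when $Z$ is short. A union bound shows that $(T_Z(Y)-P^nT_Z)/n\to0$ in probability. This ratio is bounded by $b$ in absolute value, so it also tends to zero in mean.

The same holds with $Q'$ in place of $P$. Finally, coupling the observations one at a time gives $|Q^nT_z-(Q')^nT_z|\le bn\rho_n$. The triangle inequality now yields (4.4). □

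LEMMA 5. *Let $P$ and $Q$ be indistinguishable, and fix a positive integer $r$ and $\eta>0$. Let $Z$ be short, and let $H(Z)$ be a set of probability measures that is determined by $Z$ and always contains $Q$. Call a set $S$ of at most $r$ principal cells discordant if no $Q^*\in H(Z)$ satisfies*
$$|P(A)-Q^*(A)|\le\eta/n\quad\text{for all }A\in S.$$
*Then every random family of disjoint discordant sets has expected size $o(n)$.*

PROOF. Suppose not. For any $\beta>0$, at most $n/\beta$ members of the family contain a cell with $nP(A)>\beta$. Hence there are constants $\beta$ and $k\le r$ with the following property along a subsequence: the members that have exactly $k$ cells, all with $nP(A)\le\beta$, have expected number at least a positive multiple of $n$.

Put $h=\eta/2$ and $I=\{0,1,\dots,\lfloor\beta/h\rfloor\}$. Let $V$ consist of the pairs $(A,i)$ with $A$ principal and $i\in I$, and let
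$$U=\{(A,\lfloor nP(A)/h\rfloor):A\text{ principal},\ nP(A)\le\beta\}.$$
The discordant sets just selected correspond to a large $k$-packing $M$ in $U$.

For $i\in I$, choose a continuous $f_i:[0,\infty)\to[0,1]$ that equals $1$ on $[ih,(i+1)h]$ and vanishes outside $((i-1)h,(i+2)h)$. For a $k$-element set $e\subset V$ whose cells are distinct, define
$$f_e(P^*)=\prod_{(A,i)\in e}f_i(nP^*(A)).$$
Let $\mathcal E$ be the family of such $e$ for which $f_e$ vanishes on all of $H(Z)$. This family is determined by $Z$. It contains $M$, because if $e\subset U$ and $f_e(Q^*)>0$, then $Q^*$ is within $2h/n=\eta/n$ of $P$ on each cell of $e$.

Take $Z'$ and $u$ from Lemma 3. As a function of $Z'$, choose a disjoint subfamily $N$ of $\{e\in\mathcal E:\nu_{Z'}(e)\ge u\}$ of the largest possible size. Then $|N|\ge\#\{e\in M:\nu_{Z'}(e)\ge u\}$. Put $F=\sum_{e\in N}f_e$. Since $f_e(P)=1$ whenever $e\subset U$, there is a constant $a>0$ such that, for large $n$ in the subsequence,
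$$F(Q)=0,\qquad EF(P)\ge E\sum_{e\in N}\nu_{Z'}(e)\ge uE|N|\ge an.\tag{4.5}$$

Choose a constant $\tau>0$ with $\tau|V|\le an/4$. Apply Lemma 2 to each of the finitely many $k$-tuples of the functions $f_i$, and let $T_{Z'}$ be the sum of the resulting estimators of $f_e$ over $e\in N$. Under every measure $P^*$, its mean is within $an/4$ of $F(P^*)$.

Each cell occurs in at most $|I|$ members of $N$, and one observation affects at most two cell counts. The statistics therefore form a stable family. By (4.5),
$$E\,[P^nT_{Z'}-Q^nT_{Z'}]\ge an/2,$$
which contradicts (4.4). □

Lemma 5 leaves $o(n)$ exceptional cells. They cannot be ignored, since they may carry most of the probability. The proof of the main theorem absorbs them by applying the lemma $r+1$ times.

THEOREM 1. *For every positive integer $r$ and all $c,\delta>0$, there are $\rho>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\pi$ be a countable partition, and let $H$ be any set of probability measures with $m(\pi,H,\delta/4)\le cn$. Then some test of*
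$$\{P:d_\pi(P,H)<\rho\}\quad\text{versus}\quad\{P:d_{\pi,r}(P,H)\ge\delta\}$$
*has all its error probabilities at most $e^{-n\rho}$.*

*In particular, if $m(\pi_n,H_n,\varepsilon)=O(n)$ for every $\varepsilon>0$, then UEC tests of $H_n$ against $\{P:d_{\pi_n,r}(P,H_n)\ge\delta\}$ exist for every fixed $r$ and $\delta>0$.*

PROOF. If the assertion fails, there are counterexamples $(\pi,H)$ for infinitely many $n$, with $\rho=\rho_n\to0$. In each of them, designate at most $cn$ principal cells so that the sum of $\bar H(A)$ over the other cells is less than $\delta/4$. Lemma 4 provides an indistinguishable pair with $Q\in H$ and $d_{\pi,r}(P,H)\ge\delta$. We will construct admissible tolerances for $P$ whose expected sum is less than $\delta$.

Put $\eta=\delta/(4c)$. We define random sets of principal cells
$$\varnothing=G_0\subset G_1\subset\dots\subset G_{r+1},\qquad E|G_j|=o(n).$$
Given $G_j$, let $Z_j$ be the vector with entry $1+\lfloor nQ(A)/\eta\rfloor$ at each $A\in G_j$ and entry $0$ at the other principal cells. It is short by (2.3). Let
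$$H(Z_j)=\{Q^*\in H:\lfloor nQ^*(A)/\eta\rfloor=\lfloor nQ(A)/\eta\rfloor\text{ for all }A\in G_j\}.$$
This set is determined by $Z_j$ and contains $Q$. Among the principal cells outside $G_j$, take a maximal family of disjoint sets that are discordant for $H(Z_j)$, and add their cells to $G_j$ to form $G_{j+1}$. Lemma 5 gives $E|G_{j+1}|=o(n)$.

With $G=G_{r+1}$, set
$$y_A=\begin{cases}\eta/n+|P(A)-Q(A)|,&A\in G,\\ \eta/n,&A\text{ principal},\ A\notin G,\\ P(A)+\bar H(A),&A\text{ not principal}.\end{cases}$$
We check that $y$ is admissible. Every member of $H$ meets the tolerances on the nonprincipal cells, so it is enough to consider a set $S$ of at most $r$ principal cells.

Such a set misses one of the $r+1$ layers $G_{j+1}\setminus G_j$. For that $j$, the set $S\setminus G_j$ is disjoint from $G_{j+1}$. By maximality it is not discordant for $H(Z_j)$. So some $Q^*\in H(Z_j)$ is within $\eta/n$ of $P$ on each cell of $S\setminus G_j$. On each cell of $S\cap G_j$, the same $Q^*$ is within $\eta/n$ of $Q$, and hence within $y_A$ of $P$. This proves admissibility.

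Summing the tolerances and using $Q(A_0)<\delta/4$, we obtain
$$\delta\le\sum_Ay_A\le\frac{3\delta}4+|P(A_0)-Q(A_0)|+\sum_{A\in G}|P(A)-Q(A)|.\tag{4.6}$$
Let $\psi$ be the function equal to the sign of $P(A)-Q(A)$ on each $A\in G\cup\{A_0\}$, and to zero elsewhere. By (2.3), $\psi$ is short. The statistics $T_\psi=\sum_i\psi(X_i)$ are stable, and the last two terms of (4.6) add up to $(P^nT_\psi-Q^nT_\psi)/n$. Their expectation tends to zero by (4.4). Hence $\delta\le3\delta/4$, a contradiction. □

REMARK 3. Taking $H_n=\{P_0\}$ recovers Theorem 1 of Barron (1989), which was not used in the proof. His Theorem 2 shows that, for such hypotheses, the condition on the effective cardinality is also necessary.

**5. Converse: Too many cells, or too many at a time.** For finite partitions, Lemma 1 and Theorem 1 together cover every case in which all hypotheses can be tested.

THEOREM 2. *Let $\pi_n$ have $m_n<\infty$ cells, and let $r_n$ be positive integers. UEC tests of $H_n$ against $\{P:d_{\pi_n,r_n}(P,H_n)\ge\delta\}$ exist for every sequence $H_n$ and every $\delta>0$ if and only if*

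(i) *$m_n=O(n)$, and*

(ii) *for each $t>0$, the integers $r_n$ are bounded on $\{n:m_n\ge tn\}$.*

The necessity of (i) is Barron's converse, and a short proof is included for completeness. For (ii) we use a code with large dual distance, a familiar source of lower bounds in property testing [Ben-Sasson, Harsha and Raskhodnikova (2005)].

PROOF. Suppose (i) and (ii) hold. For those $n$ with $m_n<n\delta^2/16$, use Lemma 1. For the remaining $n$, the integers $r_n$ are bounded by some $r$, and Theorem 1 applies because $d_{\pi,r_n}\le d_{\pi,r}$.

For the converse, select one point in each of $2N$ cells, and label these points $(j,0)$ and $(j,1)$ for $1\le j\le N$. For $x\in\{0,1\}^N$ and $0<a\le1$, define $P_x$ by the following experiment. Choose $j$ uniformly. With probability $a$ report $(j,x_j)$, and call the observation *revealing*. Otherwise report $j$ together with an independent fair bit.

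If (i) fails, pass to a subsequence on which $m_n/n\to\infty$. Take $N=\lfloor m_n/2\rfloor$ and $a=1$. Let $H_n$ consist of the uniform distribution $P_0$ on the $2N$ points, so that every $P_x$ is at distance $1$. Given that no index $j$ is repeated, the uniform mixture of the $P_x^n$ coincides with $P_0^n$. The two maximal errors of any test therefore sum to at least $(1-n/N)^n=e^{-o(n)}$.

If (ii) fails, there are $0<t\le1$ and a subsequence on which $m_n\ge tn$ and $r_n\to\infty$. Put
$$\ell=\min\{r_n,\lfloor\sqrt n\rfloor\},\qquad k=\lfloor tn/(2\ell)\rfloor,\qquad N=k\ell,\qquad a=t/50.$$
Divide the $N$ indices into $k$ groups of size $\ell$.

A Hamming ball of radius $\ell/10$ in $\{0,1\}^\ell$ has at most $2^{0.47\ell}$ points. We can thus choose vectors $v_1,\dots,v_\ell\in\mathbb F_2^{\lceil\ell/2\rceil}$ in succession so that none is a sum of fewer than $\ell/10$ of its predecessors. Any set of at most $\ell/10$ of them is then linearly independent. Consider the linear code
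$$\mathcal C=\{(\xi\cdot v_1,\dots,\xi\cdot v_\ell):\xi\in\mathbb F_2^{\lceil\ell/2\rceil}\}.$$
In a uniformly chosen word of $\mathcal C$, or of a translate of $\mathcal C$, any set of at most $\ell/10$ coordinates consists of independent fair bits. For large $\ell$ we have $|\mathcal C|\,2^{0.47\ell}<2^\ell$, so some word $w$ is at Hamming distance more than $\ell/10$ from $\mathcal C$.

Let $H_n=\{P_x:x\in\mathcal C^k\}$, and take $x\in(w+\mathcal C)^k$. Among the $\ell\le r_n$ cells containing the points $(j,0)$ of one group, every member of $H_n$ differs from $P_x$ by $a/N$ on more than $\ell/10$ cells. Admissible tolerances must therefore total at least $a\ell/(10N)$ in each group. This gives
$$d_{\pi_n,r_n}(P_x,H_n)\ge a/10.$$

Put uniform priors on $\mathcal C^k$ and $(w+\mathcal C)^k$. Under both priors, the chosen indices and the indicators of revealing observations have the same law. Given these, the two laws of the sample agree whenever no group receives more than $\ell/10$ revealing observations. It remains to bound the probability of this event from below.

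With probability at least $1/2$, the total number $s$ of revealing observations is at most $2an$. Given such an $s$, the most probable vector of group counts has all its entries at most
$$\lceil s/k\rceil\le(0.08+o(1))\ell<\ell/10.$$
There are at most $\binom{n+k}{k}$ possible vectors, and this number is $e^{o(n)}$ because $k=o(n)$. The event thus has probability at least $e^{-o(n)}$. No UEC test exists for $\delta=a/10$. □

REMARK 4. With $r_n=m_n$, Theorem 2 says that all hypotheses have UEC tests in the distance $d_{\pi_n}(P,H_n)$ exactly when $m_n=o(n)$. At order $n$, some restriction on either the distance or the hypothesis is unavoidable.

**6. Ordered and smooth hypotheses.** For a broad class of hypotheses, comparing two cells at a time loses only a constant factor. Let $\pi$ be finite, let $\mu(A)>0$ be arbitrary cell volumes, and let $w(A,B)\in[0,\infty]$ be arbitrary. Consider
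$$H=\Big\{Q:\ \frac{Q(A)}{\mu(A)}\le\frac{Q(B)}{\mu(B)}+w(A,B)\ \text{ for all }A,B\in\pi\Big\}.\tag{6.1}$$

EXAMPLE 1. Let $\preceq$ be a partial order on the cells. Take $w(A,B)=0$ if $A\preceq B$, and $w(A,B)=\infty$ otherwise. Then $H$ states that the histogram density is monotone.

EXAMPLE 2. If $w$ is a metric on the cells, then $H$ is a Lipschitz condition on the histogram density. No bound on the dimension of the metric is needed.

EXAMPLE 3. Let a group act on the cells. Take $w=0$ within orbits and $w=\infty$ between them. Then $H$ states that the histogram density is invariant.

THEOREM 3. *For all $c,\delta>0$, there are $\rho>0$ and $n_0$ such that the following holds. If $n\ge n_0$ and $\pi$ has at most $cn$ cells, then every hypothesis of the form* (6.1) *can be tested against $\{P:d_\pi(P,H)\ge\delta\}$ with all error probabilities at most $e^{-n\rho}$.*

PROOF. By Theorem 1, it suffices to prove
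$$d_\pi(P,H)\le2\,d_{\pi,2}(P,H).\tag{6.2}$$
Replacing $w$ by the associated shortest path length does not change $H$. We may therefore assume that $w(A,A)=0$ and that $w$ satisfies the triangle inequality.

Let $y$ be admissible for $r=2$. Then for all $A$ and $B$,
$$\frac{P(A)-y_A}{\mu(A)}\le\frac{P(B)+y_B}{\mu(B)}+w(A,B).\tag{6.3}$$
Following the extension formula of McShane (1934), let $f(A)$ be the minimum over $B$ of the right side of (6.3). Then $f\ge0$ and $f(A)\le f(B)+w(A,B)$. Inequality (6.3) and the choice $B=A$ show that
$$|f(A)\mu(A)-P(A)|\le y_A.$$

Choose a real $t$ for which the numbers $Q(A)=(f(A)+t)^+\mu(A)$ sum to one. The map $x\mapsto(x+t)^+$ is nondecreasing and does not increase distances, so $Q\in H$. The differences $Q(A)-f(A)\mu(A)$ all have the same sign, and consequently
$$\sum_A|Q(A)-f(A)\mu(A)|=\Big|1-\sum_Af(A)\mu(A)\Big|\le\sum_Ay_A.$$
Thus $d_\pi(P,Q)\le2\sum_Ay_A$, which proves (6.2). □

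REMARK 5. The order $n$ in Theorem 3 cannot be increased. With equal volumes and $w=0$, hypothesis (6.1) says that the cells are equiprobable, and Barron's converse applies.

REMARK 6. Fix $\delta,t>0$ and take $c=1/t$. For all large $m$, Theorem 3 shows that $\lceil tm\rceil$ observations suffice to test monotonicity with respect to any partial order on $m$ points, with errors exponentially small in $m$. Since $t$ is arbitrary, $o(m)$ observations suffice at any fixed error level, uniformly over partial orders. For small $\delta$, the lower bound of Aliakbarpour et al. (2019) shows that the saving over $m$ is at most of order $\log m$.

**7. An extension.** Because the exponent in Theorem 1 does not depend on $H$, nuisance parameters can be accommodated. Let $H^1,\dots,H^J$ satisfy the assumption of that theorem with the same $r$, $c$ and $\delta$, and suppose $\ln J\le n\rho/2$. Reject only when all $J$ tests reject.

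The type I error is at most $e^{-n\rho}$ at every $P$ with $d_\pi(P,H^i)<\rho$ for some $i$. By a union bound, the type II error is at most $e^{-n\rho/2}$ whenever
$$\min_{i\le J}d_{\pi,r}(P,H^i)\ge\delta.$$
In view of (6.2), any union of $e^{o(n)}$ hypotheses of the form (6.1) on $O(n)$ cells has UEC tests in the ordinary variation distance. The order, the metric and the volumes may thus be unknown members of a list of that size. Unimodality on an arbitrary tree of cells, with unknown mode, is one such hypothesis.
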